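# THE PRICE OF MISSING CELLS IN TENSOR PRODUCT FITS TO MULTI-WAY LAYOUTS

Claude

*Autonomous unpublished manuscript*

Key words: submodel selection, incomplete layouts, minimax regret.

Abstract: A Gaussian multi-way layout with a fixed number of factors has $p$ cells, of which $q$ are observed. Let $s=\min(p/q,q)$. We ask how closely the risk of the best tensor product ANOVA submodel fit can be approached when the variance is known and the signal-to-noise ratio is bounded. Selection by estimated risk comes within order $(q^{-1}\log\log s)^{1/2}$ for polynomial or cosine bases and within order $(q^{-1}\log s)^{1/2}$ for arbitrary bases, logarithms being truncated below at one. In the worst case, no selection rule improves either order. The first is already attained by the cosine basis on a square grid with cells missing at random. We also construct a two-way layout, with cosine basis, on which every estimator has worst-case excess risk of order at least $q^{-1}\log q$. This order too is sharp.

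## 1 Introduction

Beran (2004) fitted an incomplete multi-way layout by minimizing the estimated risk of Mallows (1973) over a class $\mathcal V$ of tensor product submodels. He proved that the *regret* of this fit, meaning its risk minus the smallest candidate risk, tends to zero as the number $q$ of observed cells grows. His conditions include $\#\mathcal V=o(q^{1/2})$. This paper determines how far that result can be improved.

For one factor with nested candidates, Kneip (1994) gives regret $O(q^{-1/2})$. On a complete balanced layout the candidate projections commute, and the entropy bound of Beran and Dümbgen (1998) gives the same order. Missing cells destroy commutativity. The best available bound is then that of Cauchois, Ali and Duchi (2021), who corrected and extended Tibshirani and Rosset (2019). It holds for any finite list of projections and here yields $(q^{-1}\log q)^{1/2}$. Averaging the candidates does better: the regret is $O(q^{-1}\log\#\mathcal V)$ in general (Leung and Barron (2006)) and $O(q^{-1})$ for nested candidates (Bellec and Yang (2020)).

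Lower bounds with logarithmic factors are known for freely constructed lists of candidates (Rigollet and Tsybakov (2012), Bellec (2018)). A tensor product class is far from free. It is nested in each factor and, once the bases are given, is determined by the layout. We find that its worst-case regret has the following orders, for known variance, bounded signal-to-noise ratio and a fixed number $k\ge2$ of factors.

| | complete balanced layout | any layout, polynomial bases | any layout, any bases |
|---|---|---|---|
| best selection rule | $q^{-1/2}$ | $(q^{-1}\log\log q)^{1/2}$ | $(q^{-1}\log q)^{1/2}$ |
| best estimator | at most $q^{-1}$ | $q^{-1}\log q$ | $q^{-1}\log q$ |

The contributions are the iterated logarithm upper bound, the lower bounds in the last two columns, and the exact dependence of the first row on the fraction of cells observed. The second row shows that the cost-free tuning of Bellec and Yang does not extend from one polynomial degree to two. Section 2 bounds the growth of candidate ranks, Section 3 treats selection, and Section 4 treats arbitrary estimators.

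## 2 Candidate fits and their ranks

Factor $i$ has $p_i$ levels, $1\le i\le k$, and $p=\prod p_i$. The set $\mathcal I_0$ of observed cells has cardinality $q\ge2$. Cell $u\in\mathcal I_0$ carries $n_u\ge1$ observations distributed as $N(\eta(u),\sigma^2)$, all independent. Give $R^{\mathcal I_0}$ the inner product $\langle f,g\rangle=\sum n_uf(u)g(u)$. The vector of cell averages is then

$$z=\eta+\sigma\varepsilon,$$

where $\varepsilon$ is standard normal for this inner product. Write $P_V$ for the orthogonal projection onto a subspace $V$, and $VW$ for the span of the pointwise products of elements of $V$ and $W$. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|$. Constants $C_k$ depend only on $k$.

### 2.1 Tensor product classes

For each factor choose an orthogonal basis $w_{i1},\dots,w_{ip_i}$ of the functions on its levels, with $w_{i1}$ constant. Regarding these as functions on $\mathcal I_0$, put

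$$G_i(c)=\mathrm{span}\{w_{ij}:1\le j\le c\},\qquad K_i(c)=\mathrm{span}\{w_{ij}:2\le j\le c\}.$$

For a family $\mathcal A$ of subsets of $\{1,\dots,k\}$ and a vector of orders $c=(c_1,\dots,c_k)$, the submodel in equation (5) of Beran (2004) is

$$V_{\mathcal A}(c)=\sum_{S\in\mathcal A}\ \prod_{i\in S}K_i(c_i).$$

The empty product is the space of constants. When $\mathcal A$ contains every subset, this is $V(c)=\prod_iG_i(c_i)$.

A *tensor product class* $\mathcal V$ consists of the spaces $V_{\mathcal A}(c)$, where $\mathcal A$ runs over any list and $c$ runs over any set $\mathcal C$ closed under coordinatewise maxima. Beran's boxes $\{c\le d\}$ qualify, as does the diagonal set in his coal ash example. A nominal factor has $c_i=p_i$ throughout. The class is *full* if it contains $V(c)$ for every $c$.

A basis is *polynomial* if $w_{ij}$ has degree $j-1$ in some variable that takes distinct values on the levels. Orthogonalized powers of the levels form such a basis. So does the discrete cosine basis, which consists of the Chebyshev polynomials in

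$$x_r=\cos[(2r-1)\pi/(2p_i)],\qquad 1\le r\le p_i. \tag{1}$$

### 2.2 Covering a class from above

Define

$$s=\min(p/q,\,q),\qquad \Lambda_1=1+\log s,\qquad \Lambda_2=1+\log\Lambda_1 .$$

Let $\Lambda=\Lambda_2$ if all the bases are polynomial, and $\Lambda=\Lambda_1$ otherwise.

**Theorem 1** *On any layout, a tensor product class $\mathcal V$ contains at most $2^{2^k}(q+1)^k$ distinct spaces. For $0<\delta\le1$ it has a subclass $\mathcal V_\delta$, with $\log\#\mathcal V_\delta\le C_k[\Lambda+\log(1/\delta)]$, such that every $V\in\mathcal V$ lies in some $V'\in\mathcal V_\delta$ with $\dim V'-\dim V\le\delta q$.*

*Proof.* The chain $K_i(c)$ has at most $q+1$ distinct members. This gives the first assertion.

Put $\gamma=\delta/k$. Call an interval of orders of factor $i$ *short* if raising $c_i$ within it raises $\dim V_{\mathcal A}(c)$ by at most $\gamma q$, whatever $\mathcal A$ and the other orders may be. Partition each axis into short intervals. Every product of such intervals that meets $\mathcal C$ contains a greatest element of $\mathcal C$. These elements, paired with each listed $\mathcal A$, define $\mathcal V_\delta$. It remains to count intervals.

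*Arbitrary bases.* Raising $c_i$ by one adds at most $p/p_i$ spanning functions. Hence any $h=1+\lfloor\gamma qp_i/p\rfloor$ consecutive orders form a short interval, and $p_i/h<p/(\gamma q)$. The intervals on which $K_i(c)$ is constant are also short. One of these two partitions has at most $2s/\gamma$ members, as required.

*Polynomial bases.* Drop the index $i$ and hold the other orders fixed. The candidate has the form $W_0+WK(c)$, where $W_0$ and $W$ do not depend on $c$. We claim that

$$\dim WG(c)-\dim WG(c-1)\le q/c,\qquad \dim WG(c)-\dim WK(c)\le 2q/c, \tag{2}$$

where $G(0)=\{0\}$. The first inequality is the usual concavity of block Krylov dimensions. Multiplication by the polynomial variable maps $WG(c)/WG(c-1)$ onto $WG(c+1)/WG(c)$. The dimensions of these quotients are therefore nonincreasing, and their sum is at most $q$.

For the second inequality, choose $v_1,\dots,v_t\in W$ forming a basis of $WG(c)=W+WK(c)$ modulo $WK(c)$. Scale each $w_j$ to have mean square one over all the levels. If $j,l\le\lceil c/2\rceil$, then $w_jw_l-1\{j=l\}$ has degree less than $c$ and mean zero over all the levels. It thus lies in $K(c)$. Suppose that $\sum_{l,\beta}\lambda_{l\beta}w_lv_\beta=0$, with $l\le\lceil c/2\rceil$. Multiplying by $w_j$ and reducing modulo $WK(c)$ gives $\sum_\beta\lambda_{j\beta}v_\beta\equiv0$, so every $\lambda_{j\beta}$ vanishes. Hence $t\lceil c/2\rceil\le q$, which proves (2).

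By (2), raising the order from $c$ to $c'>c$ adds at most $q(c'-c+2)/c\le3q(c'-c)/c$ dimensions, and adds none if $c>2q$. Thus $[c,(1+\gamma/3)c]$ and $(2q,p_i]$ are short, as is $[1,h]$. Use the geometric intervals to cover either $[h,p_i]$ or $[1,2q]$. The better choice takes $O(\gamma^{-1}\log(es/\gamma))$ intervals, and the logarithm of this number is at most $C_k[\Lambda_2+\log(1/\delta)]$. $\square$

## 3 Regret of adaptive submodel fits

The loss of an estimator $\tilde\eta$ is $q^{-1}|\tilde\eta-\eta|^2$. Let $L(V)$ be the loss of $P_Vz$. Its risk and estimated risk are

$$R(V)=q^{-1}[\sigma^2\dim V+|\eta-P_V\eta|^2],\qquad \hat R(V)=q^{-1}[|z-P_Vz|^2+(2\dim V-q)\hat\sigma^2],$$

where $\hat\sigma^2$ is any estimator of $\sigma^2$. Let $\hat V$ minimize $\hat R$ over $\mathcal V$, let $V^*$ minimize $R$, and put $R^*=R(V^*)$. The regret of an estimator is its risk minus $R^*$. Let $\mathcal B(a)=\{\eta:|\eta|^2\le aq\sigma^2\}$.

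**Theorem 2** *For every layout, every tensor product class and every $\eta\in\mathcal B(a)$,*

$$\mathrm E|L(\hat V)-R^*|+\mathrm E|\hat R(\hat V)-R^*|\le C_k(1+a^{1/2})\,\sigma^2(\Lambda/q)^{1/2}+6\,\mathrm E|\hat\sigma^2-\sigma^2| .$$

For fixed $k$, both conclusions of Theorem 3 in Beran (2004) follow whenever the last term tends to zero uniformly. If a fixed fraction of the cells is observed, the first term has order $q^{-1/2}$, whatever the pattern of missing cells and replications.

*Proof.* Take $\sigma=1$. Put $b_V=\eta-P_V\eta$, $X_V=|P_V\varepsilon|^2-\dim V$, $Y_V=\langle b_V,\varepsilon\rangle$ and $\Delta_V=q[R(V)-R^*]$. Then $q[L(V)-R(V)]=X_V$ and

$$q[\hat R(V)-R(V)]=|\varepsilon|^2-q-X_V+2Y_V+(2\dim V-q)(\hat\sigma^2-1). \tag{3}$$

For symmetric $A$ and $x>0$ we have (Boucheron, Lugosi and Massart (2013), Example 2.12)

$$\mathrm P\{|\langle\varepsilon,A\varepsilon\rangle-\mathrm{tr}A|>2\|A\|_Fx^{1/2}+2\|A\|x\}\le2e^{-x}. \tag{4}$$

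Let $J$ be the least integer with $4^{-J}q<1$. For $0\le j\le J$, let $V_j\supset V$ be given by Theorem 1 with $\delta=4^{-j}$. Then $V_J=V$. As $V$ varies, the pair $(V_j,V_{j-1})$ takes at most $\exp(C_k\Lambda j)$ values. The difference $P_{V_j}-P_{V_{j-1}}$ has Frobenius norm at most $3\cdot2^{-j}q^{1/2}$ and operator norm at most one. Telescoping and applying (4) at each level gives

$$\mathrm E\max_V|X_V|\le C_k[(q\Lambda)^{1/2}+\Lambda J^2].$$

Ranks alone do not control $Y_V$. However, $V_j$ contains $V$ and is itself a candidate, so $R(V_j)\ge R^*$ and

$$|b_V-b_{V_j}|^2=|b_V|^2-|b_{V_j}|^2=q[R(V)-R(V_j)]+\dim V_j-\dim V\le\Delta_V+4^{-j}q. \tag{5}$$

Let $T_0$ be the maximum over $V$ of $|Y_{V_0}|/|b_{V_0}|$. For $j\ge1$, let $T_j$ be the maximum of $|Y_{V_j}-Y_{V_{j-1}}|/|b_{V_j}-b_{V_{j-1}}|$. Here $0/0=0$. These are maxima of absolute standard normal variables, so $\mathrm ET_j^2\le C_k\Lambda(j+1)$. By (5), with sums over $1\le j\le J$,

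$$2|Y_V|\le2(aq)^{1/2}T_0+\sum(4\Delta_V^{1/2}+6\cdot2^{-j}q^{1/2})T_j\le\Delta_V/2+T,$$

where $T=2(aq)^{1/2}T_0+6q^{1/2}\sum2^{-j}T_j+8(\sum T_j)^2$. Define

$$\Xi=\max_V|X_V|+\big||\varepsilon|^2-q\big|+T+q|\hat\sigma^2-1|.$$

We have $\mathrm E(\sum T_j)^2\le C_k\Lambda J^3$, and both $\Lambda$ and $J$ are at most $1+\log q$. Consequently

$$\mathrm E\,\Xi\le C_k(1+a^{1/2})(q\Lambda)^{1/2}+q\,\mathrm E|\hat\sigma^2-1|.$$

By (3), $q|\hat R(V)-R(V)|\le\Delta_V/2+\Xi$ for all $V$. Since $\hat R(\hat V)\le\hat R(V^*)$,

$$\Delta_{\hat V}/2-\Xi\le q[\hat R(\hat V)-R^*]\le\Xi .$$

Thus $q|\hat R(\hat V)-R^*|\le\Xi$ and $\Delta_{\hat V}\le4\Xi$. The latter gives $q|L(\hat V)-R^*|\le5\Xi$. $\square$

The next theorem shows that both values of $\Lambda$ are needed. A *projection rule* is an estimator $\hat Pz$, where $\hat P$ is any data-dependent orthogonal projection. Every rule that selects a candidate is of this form.

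**Theorem 3** *Let $k=2$, let each observed cell carry one observation, let $\sigma^2$ be known, and let $\mathcal V$ be full. There are absolute constants $\kappa>0$ and $m_0$ with the following properties.*

*(a) Use the cosine basis on a square grid of $p$ cells, and observe each cell independently with probability $\rho\in(0,1]$. With probability tending to one as $\rho p\to\infty$, the layout is such that every projection rule has maximum regret over $\mathcal B(2)$ at least $\kappa\sigma^2(\Lambda_2/q)^{1/2}$.*

*(b) For all integers $m\ge m_0$ and $t\ge1$, there are a layout with $q=2^mt^2$ and $s=p/q=2^m$, and a pair of bases, such that every projection rule has maximum regret over $\mathcal B(2)$ at least $\kappa\sigma^2(\Lambda_1/q)^{1/2}$.*

When $\hat\sigma^2=\sigma^2$ we have $\mathrm E\hat R(\hat V)\le R^*$. As Tibshirani and Rosset (2019) observed, the bias $\mathrm E[L(\hat V)-\hat R(\hat V)]$ is then at least the regret. Theorems 2 and 3 therefore also give the exact worst-case order of the error with which $\hat R(\hat V)$ estimates the loss of the adaptive fit.

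*Proof.* Take $\sigma=1$.

*A testing bound.* Suppose that candidates $V_1,\dots,V_N$, with $4\le N\le q$, have projections satisfying

$$\|P_i-P_j\|_F^2\ge\tau q\qquad(i\ne j). \tag{6}$$

We show that, for $q\ge q_0(\tau)$, every projection rule has maximum regret over $\mathcal B(2)$ at least $(\tau/100)(q^{-1}\log N)^{1/2}$.

Put $\delta=(q^{-1}\log N)^{1/2}/4$, which is at most $1/10$ for large $q$, and $B_j=2P_j-I$. Draw $j$ uniformly, and then draw $\eta\sim N(0,(I+\delta B_j)(I-\delta B_j)^{-1})$. Given $j$, the vector $z$ is $N(0,2(I-\delta B_j)^{-1})$, and $\mathrm E(\eta\mid z,j)=(z+\delta B_jz)/2$. For every orthogonal projection $P$, the maps $2P-I$ and $B_j$ are isometries. Hence

$$|Pz-\mathrm E(\eta\mid z,j)|^2=(1-\delta)^2|z|^2/4+\delta|(P-P_j)z|^2 .$$

Compare $P=\hat P$ with $P=P_j$ and use $R(V_j)\ge R^*$. The prior mean of the regret is then at least $\delta q^{-1}\mathrm E|(\hat P-P_j)z|^2$.

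Because $u-1-\log u\le(u-1)^2/u$, the law of $z$ given $j$ has Kullback-Leibler divergence at most $q\delta^2=(\log N)/16$ from $N(0,2I)$. By Fano's inequality, any guess of $j$ errs with probability at least $1-1/16-\log2/\log N\ge7/16$.

Given $j$, the covariance of $z$ lies between $I$ and $3I$. By (4) and (6), for large $q$, all the squared distances $|P_iz-P_lz|^2$, $i\ne l$, exceed $\tau q/2$ with probability at least $15/16$. On that event, guessing the index $i$ for which $P_iz$ is nearest to $\hat Pz$ errs only if $|(\hat P-P_j)z|^2\ge\tau q/8$. The mean regret is therefore at least $3\delta\tau/64$.

Finally, the regret is at most $1+|\eta|^2/q$, and the covariance of $\eta$ given $j$ is at most $(11/9)I$. The contribution from outside $\mathcal B(2)$ is thus exponentially small in $q$. This proves the testing bound. It remains to find candidates that satisfy (6).

*Part (a).* We count dyadic shapes, a familiar source of iterated logarithms (compare Spokoiny (1996)). Put $\nu=\rho p$ and choose $r=2^\ell$ with $\nu/512<r\le\nu/256$. Use all the candidates $V(2^j,2^{\ell-j})$ that fit in the grid. With $h=\lfloor\log_2p_1\rfloor$, their number is

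$$N=1+\min(\ell,2h-\ell)\ge\log_2\min(\nu/512,\,64/\rho).$$

With probability tending to one, $\nu/2\le q\le2\nu$. For large $\nu$ we then have $\max(6,\log_2s-10)\le N\le\log_2\nu$. So $\log N$ is at least a constant multiple of $\Lambda_2$.

Let $\Pi_j$ be the $p\times p$ projection for the $j$th candidate on the complete grid. It has rank $r$ and diagonal entries at most $4r/p\le\rho/64$. Moreover $\|\Pi_i-\Pi_j\|_F^2\ge r$ for $i\ne j$. Let $A_j$ be $\rho^{-1}$ times the submatrix of $\Pi_j$ on $\mathcal I_0\times\mathcal I_0$. Its range is the $j$th candidate.

Let $\xi_u$ indicate that cell $u$ is observed. For $\Gamma=\Pi_j$ or $\Gamma=\Pi_i-\Pi_j$, the variable

$$F(\Gamma)=\rho^{-2}\sum_{u,v}\xi_u\xi_v\Gamma_{uv}^2$$

equals $\|A_j\|_F^2$ or $\|A_i-A_j\|_F^2$. Its mean is $\|\Gamma\|_F^2+(\rho^{-1}-1)\sum_u\Gamma_{uu}^2$. This is at most $r+r/64$ in the first case and at least $r$ in the second.

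In both cases $|\Gamma_{uv}|\le\rho$ and $\sum_v\Gamma_{uv}^2\le\rho$. Hence $S_u=\Gamma_{uu}^2+\sum_{v\ne u}\xi_v\Gamma_{uv}^2$ has mean at most $2\rho^2$ and variance at most $\rho^4$. The terms of $F(\Gamma)$ are nonnegative, and two of them are independent unless they share an index. Therefore

$$\mathrm{Var}\,F(\Gamma)\le4\rho^{-4}\sum_u\rho\,\mathrm ES_u^2\le20\nu .$$

Also $\mathrm{tr}A_j$ has mean $r$ and variance at most $r/64$. By Chebyshev's inequality, all these variables lie within $r/64$ of their means, except with probability $O(N^2/\nu)$. On that event,

$$\|A_j-P_j\|_F^2\le F(\Pi_j)-2\,\mathrm{tr}A_j+r\le r/16,\qquad\|A_i-A_j\|_F^2\ge9r/16 .$$

The triangle inequality gives $\|P_i-P_j\|_F^2\ge r/16$. Thus (6) holds with $\tau=2^{-14}$.

*Part (b).* The construction uses set pairs in the spirit of Bollobás (1965). Give both factors the levels $(g,u)\in\mathbb F_2^m\times\{1,\dots,t\}$. Observe the cells whose two levels have the same $g$. Then $q=2^mt^2$ and $p=2^mq$.

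Let $N=\lfloor e^{m/64}\rfloor$. There are sets $S_1,\dots,S_N\subset\{1,\dots,m\}$ with $\#(S_j\setminus S_i)\ge m/8$ for all $i\ne j$. Indeed, by Hoeffding's inequality, uniform random sets violate each of these conditions with probability at most $e^{-m/32}$.

Let $\mathcal X_j\subset\mathbb F_2^m$ consist of the vectors supported in $S_j$, and $\mathcal Y_j$ of the vectors of even weight supported outside $S_j$. The sets $\mathcal X_j+\mathcal Y_j$ are distinct hyperplanes, so any two differ in $2^{m-1}$ elements. For $i\ne l$, the vectors in $\mathcal X_i+\mathcal Y_l$ vanish on $S_l\setminus S_i$, so there are at most $2^{7m/8}$ of them.

For both bases take the products of the characters of $\mathbb F_2^m$ with an orthogonal basis of $R^t$, beginning with the constant. Order the first basis so that the products indexed by $\mathcal X_1\cup\dots\cup\mathcal X_j$ form an initial segment for every $j$. Order the second so that those indexed by $\mathcal Y_j\cup\dots\cup\mathcal Y_N$ do. On the layout, the candidate formed from these two segments is $R^{t\times t}$ tensored with the span of the characters indexed by

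$$\bigcup_{i\le j\le l}(\mathcal X_i+\mathcal Y_l).$$

This set consists of the $j$th hyperplane and at most $N^22^{7m/8}\le2^m/8$ other elements, for large $m$. Any two such sets differ in at least $2^m/4$ elements. Hence (6) holds with $\tau=1/4$, and $\log N$ is of order $\Lambda_1$. $\square$

## 4 Example: a layout on ellipses

Two questions remain. How much can be gained by estimators that do not select? And could Theorem 2 be obtained, as Beran's theorem was, from uniform convergence of $\hat R$ to $R$? One layout answers both.

**Theorem 4** *Let $\sigma^2$ be known and $\hat\sigma^2=\sigma^2$.*

*(a) For every tensor product class, some estimator has regret at most $C_k\sigma^2q^{-1}\log q$ for all $\eta$. On a complete balanced layout, $C_k\sigma^2q^{-1}$ is attainable.*

*(b) For every sufficiently large $q$, there is a two-way layout with $q$ cells, one observation per cell and the cosine basis, on which every estimator has maximum regret over $\mathcal B(2)$ at least $\sigma^2(\log q)/(40q)$ against any full class.*

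*(c) For the same layout and class, there is an $\eta\in\mathcal B(1)$ with $\mathrm E\max_V|\hat R(V)-R(V)|\ge\kappa\sigma^2(q^{-1}\log q)^{1/2}$, where $\kappa>0$ is absolute.*

Part (a) follows quickly from known inequalities and is included for comparison. By (c), no uniform bound on $\hat R-R$ can yield the iterated logarithm in Theorem 2. Parts (b) and (c) rest on the next theorem, in which trading one degree against the other rotates about $\log q$ lines almost independently.

**Theorem 5** *For large $q$, put $m=\lfloor(\log q)/10\rfloor$. There are a two-way layout with $q$ cells, one observation per cell and the cosine basis, and mutually orthogonal subspaces $U,H_1,\dots,H_m$ of $R^{\mathcal I_0}$, with $\dim U\le q^{1/4}$ and $\dim H_l=2$, that have the following property. Given any line in each $H_l$, there are lines $L_l\subset H_l$, each within angle $\pi/18$ of the given one, and a candidate $V(c)$ such that*

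$$\|P_{V(c)}-P_{U\oplus L_1\oplus\dots\oplus L_m}\|\le1/q. \tag{7}$$

*Proof of Theorem 5.* We place cells on Lissajous curves and factor out one curve at a time. Both devices come from bivariate interpolation; for the first, see Bos et al. (2006).

*The grid.* Let $\Theta$ be the set of angles $u\pi/(2v)$ with $u$ and $v$ odd integers. It is dense, and is closed under adding $\pi$ or $\phi_l=\pi/9^l$. Passing to a common denominator in (1) shows that finitely many points $(\cos\theta,\cos\theta')$ with $\theta,\theta'\in\Theta$ are always cells of a square cosine grid. The candidate $V(a+1,b+1)$ then consists of the restrictions of $\mathcal P_{a,b}$, the polynomials of degree at most $a$ in $x$ and at most $b$ in $y$.

*One ellipse.* The curve $\Gamma_l=\{(\cos\theta,\cos(\theta+\phi_l))\}$ is the zero set of the irreducible polynomial

$$E_l=x^2-2xy\cos\phi_l+y^2-\sin^2\phi_l .$$

We name its points by their angles $\theta$. Let $\mathcal T_j$ be the trigonometric polynomials of degree at most $j$. For $a,b\ge1$,

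$$\mathcal P_{a,b}|_{\Gamma_l}=\mathcal T_{a+b-1}\oplus\mathrm{span}\{\cos((a+b)\theta+b\phi_l)\}. \tag{8}$$

To see this, expand the monomials, which shows that the left side lies in the right. The kernel of the restriction consists of the multiples of $E_l$. So the left side has dimension $(a+1)(b+1)-(a-1)(b-1)=2(a+b)$, as does the right.

*The induction.* Put $d=9^m+4m$ and $d_l=d-4l+2$. Let $b$ range over the integers with $2m\le b<2m+9^m$. Write $V_b(Z)$ for the restriction of $\mathcal P_{d-b,b}$ to a set $Z$. Put $F_l=(x-y)E_1\cdots E_{l-1}$, which has degree $2l-1$ in each variable.

Let $Z_0$ consist of $q-\sum_{l=1}^m(2d_l+1)$ points on the diagonal $x=y$, with angles in $\Theta$. For large $q$ there are more than $d$ of them. Then $V_b(Z_0)$ is the space $U_0$ of polynomials in $x$ of degree at most $d$, for every $b$. We obtain $Z_l$ by adding $2d_l+1$ points of $\Gamma_l$ to $Z_{l-1}$. We maintain the property, true for $l=1$, that

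$$f\in\mathcal P_{d-b,b}\text{ vanishes on }Z_{l-1}\text{ if and only if }F_l\text{ divides }f. \tag{9}$$

Choose angles $\theta_1,\dots,\theta_{2d_l-1}\in\Theta$, distinct modulo $2\pi$, at which $F_l\ne0$ and with $\theta_2=\theta_1+\pi$. Add two twins $\theta_1+h_1$ and $\theta_2+h_2$ in $\Theta$, where $h_1,h_2$ are small and nonzero. By (8), the multiples of $F_l$ in $\mathcal P_{d-b,b}$ restrict on $\Gamma_l$ to the functions $F_lg$ with

$$g\in\mathcal T_{d_l-1}\oplus\mathrm{span}\{\cos(d_l\theta+(b-2l+1)\phi_l)\}. \tag{10}$$

A nonzero $g$ of this kind has at most $2d_l$ zeros. Hence (9) persists, and $\dim V_b(Z_l)=\dim V_b(Z_{l-1})+2d_l$.

We now find the limit of $V_b(Z_l)$ as the twins approach their partners. Since $\mathcal T_{d_l-1}$ interpolates any data at $2d_l-1$ angles, the restriction of $\mathcal P_{d-b,b}$ to $Z_l$ without the twins is $V_b(Z_{l-1})\oplus R^{2d_l-1}$. Fix polynomials that give a basis of this space. As $h_1,h_2\to0$, their restrictions to $Z_l$ converge to a basis of $V_b(Z_{l-1})\oplus U_l$. Here $U_l$ consists of the vectors on the new points that take equal values at each twin and its partner. Its orthogonal complement $H_l$ on the new points is spanned by the two normalized differences $e_{l1},e_{l2}$, twin minus partner.

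One more vector is needed. Put $\psi_b=(b-2l+1)\phi_l+\frac12\sum_j\theta_j$ and

$$g_b(\theta)=\sin(\theta/2+\psi_b)\prod_{j=1}^{2d_l-1}\sin((\theta-\theta_j)/2).$$

This is a trigonometric polynomial whose leading term is a multiple of the cosine in (10). So some multiple $f_b$ of $F_l$ in $\mathcal P_{d-b,b}$ restricts to $F_lg_b$ on $\Gamma_l$. It vanishes on $Z_{l-1}$ and at every $\theta_j$. Its derivatives along $\Gamma_l$ at $\theta_1$ and $\theta_2$ are $\lambda_1\sin\chi_b$ and $\lambda_2\cos\chi_b$. Here $\chi_b=\theta_1/2+\psi_b$, and the constants $\lambda_1,\lambda_2$ are nonzero and do not depend on $b$.

Let $\zeta\to0$ along a sequence, and choose the twins so that $\lambda_ih_i/\zeta\to1$. Then $f_b/\zeta$ converges on $Z_l$ to the vector with entries $\sin\chi_b$ and $\cos\chi_b$ at the twins and zeros elsewhere. The limit vectors are linearly independent, and there are $\dim V_b(Z_l)$ of them. Hence the projection onto $V_b(Z_l)$ converges to the projection onto

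$$V_b(Z_{l-1})\oplus U_l\oplus L_l(b),\qquad L_l(b)=\mathrm{span}\{e_{l1}\sin\chi_b+e_{l2}\cos\chi_b\}.$$

Fix the twins so that the error is at most $1/(mq)$ for each of the finitely many $b$.

*Conclusion.* Take $\mathcal I_0=Z_m$ and $U=U_0\oplus\dots\oplus U_m$. Then $\dim U\le(2m+1)d+1\le q^{1/4}$ for large $q$. For every $b$, (7) holds with $c=(d-b+1,b+1)$ and $L_l=L_l(b)$. The angle of $L_l(b)$ in $H_l$ is $b\pi/9^l$ plus a constant. Given $b$ modulo $9^{l-1}$, its nine lifts modulo $9^l$ give nine equally spaced lines. We may therefore choose the base nine digits of $b$ in turn so that each $L_l(b)$ is within $\pi/18$ of its target. $\square$

*Proof of Theorem 4.* Take $\sigma=1$.

*Part (a).* The mixture estimator of Leung and Barron (2006) has regret at most $4q^{-1}\log\#\mathcal V$. Theorem 1 now gives the first assertion.

For the second, we use Proposition 3.2 of Bellec (2018), in the form given in Lemma 5.1 of Bellec and Yang (2020). It states that the $Q$-aggregation estimator $\tilde\eta$ satisfies

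$$|\tilde\eta-\eta|^2-|P_{V^*}z-\eta|^2\le\max_V\{2\langle\varepsilon,A_Vz\rangle-2\,\mathrm{tr}A_V-|A_Vz|^2/2\},\qquad A_V=P_V-P_{V^*}.$$

On a complete balanced layout, every $A_V$ is diagonal in the normalized product basis. Let $h(V)$ be its rank. The expression in braces is then a sum of $h(V)$ independent variables $\pm2(\varepsilon_uz_u-1)-z_u^2/2$, where $u$ indexes coordinates in that basis. Gaussian integration shows that their moment generating functions at $1/20$ are largest when $\eta_u=0$. The two values are then $(0.85)^{-1/2}e^{-0.1}$ and $(1.25)^{-1/2}e^{0.1}$, both below $e^{-1/100}$. By Jensen's inequality, the regret is at most $20q^{-1}\log\sum_Ve^{-h(V)/100}$.

Fix $\mathcal A$ and the set of factors with $c_i=1$, and discard from $\mathcal A$ the sets that contain such a factor. The candidate depends on $c_i$ only if $i$ lies in a remaining set. Two candidates whose orders differ by $t$ in such a factor differ in at least $t$ basis vectors. So at most $C_k(2h+1)^k$ distinct candidates have $h(V)\le h$, and the last sum is bounded by $C_k$.

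*Part (b).* Use the layout of Theorem 5 and put $r=\dim U$. Give $\eta$ independent centered normal coordinates, with variance $q^{1/2}$ in $U$, variance 3 in each $H_l$, and variance zero elsewhere. Every estimator $\tilde\eta$ does no better than the posterior mean, so

$$\mathrm E|\tilde\eta-\eta|^2\ge rq^{1/2}/(1+q^{1/2})+3m/2\ge r-1+3m/2 .$$

Apply Theorem 5 to the lines through the components of $\eta$ in the $H_l$. This gives

$$q\,\mathrm ER^*\le r+m+6m\sin^2(\pi/18)+\mathrm E|\eta|^2/q\le r+1.19m+1 .$$

The mean regret is therefore at least $(0.31m-2)/q$.

Projecting $\tilde\eta$ onto $\mathcal B(2)$ does not increase its risk on that ball, and makes its regret at most $4+2|\eta|^2/q$ everywhere. Since $|\eta|^2/q^{1/2}$ is at most a chi-squared variable with $r+2m$ degrees of freedom, the contribution from outside $\mathcal B(2)$ is $o(1/q)$. The assertion follows because $0.031>1/40$.

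*Part (c).* Let $\eta=(q/m)^{1/2}\sum_le_{l1}$, and let $\varepsilon_l$ be the component of $\varepsilon$ in $H_l$. The projection of $e_{l1}$ onto a line at angle $\omega$ from it is $(e_{l1}+v)/2$, where $v$ is the unit vector at angle $2\omega$. Theorem 5 supplies candidates $V^+$ and $V^-$, depending on $\varepsilon$, whose vectors $v$ are within angle $\pi/9$ of $\varepsilon_l$ and $-\varepsilon_l$ respectively, for every $l$. By (7) they have the same dimension. By (3) and (7), the values of $q(\hat R-R)$ at $V^-$ and $V^+$ differ by at least

$$2\cos(\pi/9)(q/m)^{1/2}\sum_l|\varepsilon_l|-\sum_l|\varepsilon_l|^2-(4|\eta||\varepsilon|+2|\varepsilon|^2)/q .$$

The expectation of this quantity exceeds $(qm)^{1/2}$ for large $q$. $\square$

The limiting argument in Theorem 5 gives no bound on the size $p$ of the ambient grid. For arbitrary estimators we have thus determined the worst-case order in $q$, but not its dependence on $p/q$. We have also not treated a growing number of factors.
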